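# Dimension-Free Transformer Derivative Estimates of All Orders for Quasi-Polynomial Pathwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limmer, Kratsios, Yang, Saqur and Horvath bounded the higher-order derivatives of transformers in order to obtain learning guarantees for sequential data. Their closed-form estimate for one block grows like $\exp(s^4\log s)$ in the order $s$, and it deteriorates with the width $d$ and the context length $M$. We determine the true growth. At fixed operator norms and logit scale, the $s$-th derivative of a transformer is at most $s!\,\Gamma^s$. The constant $\Gamma$ is controlled by first derivatives and does not depend on $d$ or $M$. Its worst-case value is optimal up to a factor independent of the depth. Moreover, the bound holds for the Euclidean norm of all $(Md)^s$ partial derivatives together.

This stronger form has an algorithmic consequence. We prove a dimension-free Jackson inequality of every order for all strongly log-concave measures. Under any such measure, a transformer is therefore $\varepsilon$-close to a polynomial of degree $O(\Gamma^2\log^2(1/\varepsilon))$, and this degree is optimal. As an application, least squares on a single Langevin trajectory with unknown potential competes with every such transformer in time $(Md)^{O(\Gamma^2\log^2(1/\varepsilon))}$.

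## 1. Introduction

Transformers [VSP17] are trained on dependent data in very high dimension: a context of $M$ tokens of width $d$ is a point of $\mathbb R^{Md}$. Smoothness is one of the few properties that could make learning tractable there. Limmer et al. [LKY24] quantified it by bounding every derivative of a transformer with softmax attention and layer normalization. They applied their bounds to generalization along one trajectory of a Markov process. Three gaps remain.

- **(i) Unknown Growth:** For one block, their closed-form bound raises an attention constant, itself larger than $s!$, to the power $s^3$. Their finer recursive bounds have no closed form, and they give no lower bounds.
- **(ii) One Partial Derivative at a Time:** There are $(Md)^s$ partial derivatives of order $s$. Even an optimal bound on the largest one leaves a curse of dimensionality when they are summed.
- **(iii) No Algorithm:** A generalization bound does not say how to find a good predictor.

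This paper closes gaps (i) and (ii). It closes (iii) for data with a strongly log-concave stationary law, such as Langevin dynamics. The learner observes one stationary trajectory $(X_1,Y_1),\dots,(X_N,Y_N)$. A predictor $f$ is judged by its future risk

$$\mathcal R(f)=\mathbb E\,(f(X)-Y)^2,$$

where $(X,Y)$ is an independent draw from the stationary law.

**Contributions.** Our analytic result (Theorem 1) implies that a transformer $\mathcal T$ satisfies

$$\Big(\sum_{i_1,\dots,i_s=1}^{Md}|\partial_{i_1}\cdots\partial_{i_s}\mathcal T(x)|^2\Big)^{1/2}\le s!\,\Gamma^s\qquad(s\ge1),\tag{AllOrders}$$

with an explicit $\Gamma$ that is free of all dimensions. The weights may have full rank, and the tokens have their usual size $\sqrt d$. Theorem 3 shows that the dependence on the order and on the depth is sharp.

Our approximation result (Theorem 4) turns such estimates into polynomial approximations without reintroducing the dimension. For every $1$-strongly log-concave $\mu$ it gives

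$$\inf_{\deg p<k}\|\mathcal T-p\|_{L^2(\mu)}\le Ce^{-c\sqrt k/\Gamma},\tag{LowDegree}$$

with absolute constants $C,c>0$. Already a single $\tanh$ neuron admits no better than root-exponential decay. Thus depth and attention affect the rate only through $\Gamma$, and width and context length do not affect it at all. Theorem 6 derives the learning guarantee.

*Why it works.* We view an $s$-th derivative as a linear operator on a Hilbert tensor product. Norms of such operators multiply under tensor products, so the multivariate chain rule reduces to the composition of power series in one variable. For (LowDegree), we first replace a smooth function by an entire one using Hörmander's $\bar\partial$-estimate. A convexity property of the heat flow then shows that this entire function is close to a polynomial.

### 1.1 Related Work

**Derivatives of Transformers.** Lipschitz constants of attention are studied in [KPM21, CAP24]. Emadi [Ema26] obtains first-order bounds independent of the context length. Boix-Adserà et al. [BSA23] give quantitative analyticity bounds for softmax, and Nikolaou et al. [Nik25] use the qualitative analyticity of the whole model. Koubbi, Geshkovski and Rigollet [KGR26] bound derivatives of attention up to order five. Sao [Sao26] locates the complex singularities of softmax and of common activations.

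Cauchy estimates control directional derivatives. Passing from these to (AllOrders) costs up to $(Md)^{(s-1)/2}$, which would make the degree in (LowDegree) proportional to $Md$. Our proof uses Cauchy's method of majorants in a different norm, together with two earlier ideas. Vardi, Shamir and Srebro [VSS22] controlled coordinatewise powers by spectral norms alone. Wei and Ma [WM19] replaced products of weight norms by interlayer Jacobians.

**Polynomial Approximation in High Dimension.** For Gaussian measures, Theorem 4 follows from the Hermite expansion. In one dimension there is a classical theory of weighted approximation [Lub07]. Bizeul [Biz25] shows that the approximation rate governs polynomial regression under log-concave measures. We do not know of an earlier dimension-free Jackson inequality for general strongly log-concave measures. The heat-flow computation in Lemma 10 is that of Klartag and Putterman [KP23], with the curvature term retained.

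**Learning Guarantees.** Norm-based bounds for transformers [EGK22, TT24, SI26] concern sample size and leave the optimization problem open. Kernel methods learn smooth networks on inputs of bounded Euclidean norm [ZLJ16]. For inputs of norm $\sqrt d$, Daniely, Srebro and Vardi [DSV23] learn *random* smooth networks of constant depth in quasi-polynomial time, under any input law on the sphere. Our weights are arbitrary, and we restrict the input law instead. With Gaussian inputs, a Lipschitz bound alone gives time $(Md)^{O(1/\varepsilon^2)}$.

## 2. Background and Preliminaries

Throughout, $n=Md$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. For a scalar function, $|D^sf(x)|$ is the Euclidean norm of the array of all $s$-th partial derivatives.

### 2.1 Admissible Data-Generating Processes

A probability measure $e^{-U}dx$ is *$\kappa$-strongly log-concave* if $U(x)-\kappa|x|^2/2$ is convex. The value $U=+\infty$ is allowed. Let $(X_i,Y_i)$ be a stationary Markov chain on $\mathbb R^n\times\mathbb R$ with transition operator $P$.

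**Assumption 1 (Strong Log-Concavity).** The law $\mu$ of $X_i$ is $1$-strongly log-concave.

**Assumption 2 (Summable Correlations).** The sum $\tau=\sum_{j\ge0}\|P^j\|$ is finite, where $P$ acts on mean-zero square-integrable functions.

**Example 1 (Langevin Dynamics).** Sample the stationary solution of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ at integer times, where $\nabla^2U\succeq I$. Let $Y_i$ be a function of $X_i$ and independent noise. The Poincaré inequality gives $\|P^j\|\le e^{-j}$, so $\tau<2$.

**Example 2 (Sliding Windows).** Let $\xi_{i+1}=\rho\xi_i+(1-\rho)g_i$, where $0<\rho<1$ and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d$. Let $X_i$ consist of the last $M$ states. Its covariance is at most $I$. With labels as above, $\tau\le M+1/(1-\rho)$.

### 2.2 The Transformer Model

Fix a weight bound $B\ge1$ and a *logit scale* $\theta\ge1$. All matrices denoted $W,W'$ or $S$ have operator norm at most $B$, and each occurrence may be a different matrix. The following maps act on $x=(x_1,\dots,x_M)\in(\mathbb R^d)^M$.

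**Multi-Head Attention [$\mathcal{MH}$].** With weights normalized to sum to one over $j$, set

$$\mathcal{MH}(x)_m=\sum_hV_h\sum_jp^h_{mj}\,x_j,\qquad p^h_{mj}\propto\exp\Big(\tfrac1d\langle x_m,A^h_{mj}x_j\rangle+\beta^h_{mj}\Big).$$

Here $\sum_h\|V_h\|\le B$ and $\|A^h_{mj}\|\le\theta$. The numbers $\beta^h_{mj}\in[-\infty,\infty)$ are arbitrary, with at least one finite entry in each row. This covers causal masks, position biases and rotary encodings.

**Layer Norm [$\mathcal{LN}$].** For $d\times d$ matrices $W,W'$ and $|c|\le B\sqrt d$, set

$$\mathcal{LN}(x)_m=W\,\mathsf n(W'x_m)+c,\qquad \mathsf n(u)=\frac{u}{\sqrt{1+|u|^2/d}}.$$

Taking $W'$ to be the centering projection gives the default layer norm of [LKY24]. Rescaling $W'$ changes the regularizing constant.

**Perceptron [$\mathcal{PL}$].** Set $\mathcal{PL}(x)_m=W\sigma(W'x_m+a)+c$, with arbitrary biases and hidden width. We assume that $\|\sigma^{(s)}\|_\infty\le s!\,B^s$ for all $s\ge1$. For $\tanh$, softplus, Swish and GELU, the function $\sigma'$ is bounded and holomorphic on $|\operatorname{Im}z|\le1$. These activations therefore qualify once $B$ exceeds an absolute constant.

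**Transformer [$\mathcal T$].** A *layer* is a map $F(x)_m=Sx_m+\alpha\,G(x)_m$, where $\alpha\in[0,1]$ and the *branch* $G$ is one of

$$\mathcal{MH},\quad\mathcal{LN},\quad\mathcal{PL},\quad\mathcal{MH}\circ\mathcal{LN},\quad\mathcal{PL}\circ\mathcal{LN}.$$

Given layers $F_1,\dots,F_L$, put $x^0=x$, $x^\ell=F_\ell(x^{\ell-1})$ and

$$\mathcal T(x)=c+\sum_m\langle w_m,x^L_m\rangle,\qquad\sum_m|w_m|\le1.$$

A *block* in the sense of [LKY24] consists of four layers: attention, layer norm, perceptron and layer norm. Its two normalization layers have $S=0$ and $\alpha=1$.

An input is *admissible* if every token that enters an attention map during the forward pass has norm at most $2B\sqrt d$. Outputs of $\mathcal{LN}$ always obey this bound. We call $\mathcal T$ *normalized* if every input is admissible. Pre-norm transformers are normalized, and so are post-norm transformers that begin with a layer norm.

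### 2.3 Setting

Let $F$ be a smooth map between sequences of tokens. Differentiating $F_m$ once in each of the tokens $j_1,\dots,j_s$ gives a linear operator $\partial_{j_1}\cdots\partial_{j_s}F_m(x)$ on the Euclidean space $(\mathbb R^d)^{\otimes s}=\mathbb R^{d^s}$. Define

$$[F]_s(x)=\frac1{s!}\max_m\sum_{j_1,\dots,j_s=1}^M\big\|\partial_{j_1}\cdots\partial_{j_s}F_m(x)\big\|.$$

For scalar $f$ there is no maximum, and the operator norms are Euclidean norms. Hence

$$|D^sf(x)|\le s!\,[f]_s(x).\tag{1}$$

For $0\le i\le\ell\le L$, let $J_{i,\ell}$ be the Jacobian of $F_\ell\circ\dots\circ F_{i+1}$ at $x^i$, with $J_{\ell,\ell}=I$. Finally, put

$$b=144\,\theta B^5.$$

## 3. Main Results

### 3.1 Analytic Results: First Derivatives Control All Derivatives

**Theorem 1 (Derivatives of All Orders).** *Let $x$ be admissible. Choose $K\ge1$ and positive numbers $\Lambda_0=1,\Lambda_1,\dots,\Lambda_L$ such that $[J_{i,\ell}]_1\le K\Lambda_\ell/\Lambda_i$ for all $i\le\ell$. Set*

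$$\Gamma=4K^2b^2\Big(\max_{0\le\ell\le L}\Lambda_\ell+\sum_{\ell=1}^L\alpha_\ell\frac{\Lambda_{\ell-1}^2}{\Lambda_\ell}\Big).$$

*Then $[\mathcal T]_s(x)\le K\Lambda_L\Gamma^{s-1}\le\Gamma^s$ for every $s\ge1$.*

**Corollary 2.** *At an admissible input, $[\mathcal T]_s(x)\le\Gamma^s$ holds for all $s$ with each of the following values.*

- *(a) **Worst case:** $\Gamma=8b^2\lambda^L$, if $\lambda\ge2$ bounds every $[J_{\ell-1,\ell}]_1$. One may always take $\lambda=2b$.*
- *(b) **Residual scaling:** $\Gamma=8b^2\exp(b\sum_\ell\alpha_\ell)$, if every layer has $S=I$.*
- *(c) **Stable forward pass:** $\Gamma=4K^2b^2(L+1)$, if every $[J_{i,\ell}]_1\le K$.*

The next result shows that the growth in depth is exact for every family of blocks. It also shows that (a) is optimal up to a factor $C^s$, where $C$ is independent of $L$, $d$ and $M$.

**Theorem 3 (Sharpness).**

*(i) Fix $M$, $d$ and any nonempty family of blocks obeying the bounds of Section 2.2. Let $C_s(q)$ be the supremum of the absolute $s$-th partial derivatives of all compositions of $q$ of these blocks, over $\mathcal K=\{x:\max_m|x_m|\le2B\sqrt d\}$. Then $\gamma=\lim_q q^{-1}\log C_1(q)$ exists in $[-\infty,\infty)$, and*

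$$\lim_{q\to\infty}\frac1q\log\big(1+C_s(q)\big)=s\max\{\gamma,0\}\qquad(s\ge1).$$

*(ii) For all $L,M,d$, there is a transformer with the $L$ layers $x\mapsto\tanh(\lambda x)$ such that, at one input and for every odd $s$, some $s$-th partial derivative has absolute value at least*

$$s!\,(2\lambda^L/\pi)^s.$$

*For $M=d=2$, the same holds with $\lambda=\theta/2$ for a transformer made of $L$ attention layers alone.*

### 3.2 Approximation Results: Transformers Have Low Degree

Let $E_k(f)$ be the $L^2(\mu)$-distance from $f$ to the polynomials of degree less than $k$.

**Theorem 4 (Dimension-Free Jackson Inequality).** *Let $\mu$ be $1$-strongly log-concave on $\mathbb R^n$. Let $f$ be smooth, with all derivatives of at most polynomial growth. For all integers $s\ge1$ and $k\ge2s$,*

$$E_k(f)\le21\Big(\frac2{\sqrt k}\Big)^s\,\big\||D^sf|\big\|_{L^2(\mu)}.$$

The order $k^{-s/2}$ cannot be improved, as Hermite polynomials show.

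For $\Gamma\ge1$, let $\mathcal{TC}_\Gamma$ be the class of normalized transformers with $[\mathcal T]_s(x)\le\Gamma^s$ for all $s$ and $x$. Corollary 2 places every normalized transformer in such a class. For $0<\varepsilon\le1$, put

$$k(\varepsilon)=\Big\lceil16\,\Gamma^2\,\lceil\log_2(21/\varepsilon)\rceil^2\Big\rceil.$$

**Theorem 5 (Optimal Degree).** *Under Assumption 1, every $\mathcal T\in\mathcal{TC}_\Gamma$ satisfies $E_{k(\varepsilon)}(\mathcal T)\le\varepsilon$.*

*Conversely, let $\mu$ be standard Gaussian and let $2\le\lambda\le B$. The $\tanh$ network of Theorem 3(ii) lies in $\mathcal{TC}_\Gamma$ for $\Gamma=8b^2\lambda^L$, and it satisfies $E_k\ge\exp(-2\sqrt k/\lambda^L)$ for infinitely many $k$.*

Thus both factors in the degree $\Gamma^2\log^2(1/\varepsilon)$ are necessary.

### 3.3 Statistical Results: Learning from a Single Trajectory

Let $\hat p$ minimize $\sum_{i\le N}(p(X_i)-Y_i)^2$ over polynomials of degree less than $k=k(\varepsilon)$. Computing it requires no knowledge of $\mu$, of the dynamics or of the architecture.

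**Theorem 6 (Pathwise Learning).** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, and that $\|Y\|_{L^4}\le y$ with $y\ge1$. If $0<\delta<1$ and*

$$N\ge\frac{\tau y^2(CMd)^{2k}}{\varepsilon^2\delta},$$

*then, with probability at least $1-\delta$,*

$$\mathcal R(\hat p)^{1/2}\le\inf_{\mathcal T\in\mathcal{TC}_\Gamma}\mathcal R(\mathcal T)^{1/2}+2\varepsilon.$$

*The predictor $\hat p$ can be computed with $\operatorname{poly}(N)$ arithmetic operations.*

The labels need not come from a transformer. If the initial law is within total variation $\delta'$ of the stationary law, the failure probability increases by at most $\delta'$.

The exponent $\log^2(1/\varepsilon)$ matches the correlational statistical query lower bound for agnostic regression with a single sigmoid neuron on independent Gaussian inputs [DKP21].

## 4. Discussion: Implications of Architecture Choices

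**I) Activation Function.** Attention alone produces factorial growth, so an entire activation such as GELU cannot prevent it. By Theorem 3(i), the activation affects the exponential growth in depth only through the first-order exponent $\gamma$.

**II) Depth.** In the worst case, the logarithm of the $s$-th derivative is linear in $L$. Under the scaling $\alpha_\ell=1/L$, the depth disappears from the derivative bound, the degree and the running time.

**III) Dimensions and Logit Scale.** The hidden width and the context length never enter. The number of heads enters only through $\sum_h\|V_h\|$. The width $d$ does not enter at fixed $\theta$. For query and key matrices of bounded norm and head size $d_K$ proportional to $d$, the $1/d_K$ attention scaling of [YHB21] keeps $\theta$ bounded. The $1/\sqrt{d_K}$ scaling allows $\theta$ of order $\sqrt d$, and then our bounds depend on $d$. Theorem 3(ii) shows that the dependence on $\theta$ cannot be removed.

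**IV) Scope.** Theorems 1 and 3 need no assumption on the data. Theorems 4–6 need strong log-concavity, which the Wasserstein contraction assumed in [LKY24] does not imply. The predictor $\hat p$ is a polynomial rather than a transformer. For a fixed small architecture, it also uses more samples than a computationally unrestricted learner would.

## Appendix A. Proofs of the Analytic Results

We first establish a chain rule, then estimate the building blocks, and finally combine the layers.

### A.1 Step 0: A One-Variable Chain Rule

Let $P$ be a homogeneous polynomial of degree $s$ in tokens $v_1,\dots,v_M$, with values in a Euclidean space. Let $\|P\|_*$ be the infimum of $\sum_{\mathbf j}\|A_{\mathbf j}\|$ over all representations

$$P(v)=\sum_{\mathbf j\in[M]^s}A_{\mathbf j}(v_{j_1}\otimes\dots\otimes v_{j_s}).$$

Permuting the indices and the tensor factors together gives another representation of the same cost. Averaging over all permutations gives the unique symmetric representation, $A_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_s}P/s!$, which therefore attains the infimum. So $[F]_s(x)$ is the largest $\|\cdot\|_*$-norm of the degree-$s$ Taylor terms of the $F_m$.

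For a formal series $P=\sum_{s\ge0}P_s$, put $\widehat P(t)=\sum_s\|P_s\|_*t^s$. We write $\preceq$ for coefficientwise inequality between series.

**Lemma 7.** *For formal series $P,Q$ and a linear map $W$,*

$$\widehat{P+Q}\preceq\widehat P+\widehat Q,\qquad\widehat{WP}\preceq\|W\|\widehat P,\qquad\widehat{P\otimes Q}\preceq\widehat P\,\widehat Q.$$

*If $Q=(Q_i)_i$ has no constant terms and $\widehat Q_i\preceq\varphi$ for all $i$, where $\varphi(0)=0$, then $\widehat{P\circ Q}\preceq\widehat P\circ\varphi$.*

*Proof.* The first two rules are immediate. The third follows by tensoring representations, since $\|A\otimes A'\|=\|A\|\|A'\|$. For the last, write $P_s\circ Q=\sum_{\mathbf i}A_{\mathbf i}(Q_{i_1}\otimes\dots\otimes Q_{i_s})$ with an optimal representation. The first three rules bound its majorant by $\|P_s\|_*\varphi^s$. ∎

Put $\varphi_F(t)=\sum_{s\ge1}[F]_s(x)t^s$. Lemma 7 gives

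$$\varphi_{G\circ F}\preceq\varphi_G\circ\varphi_F,\tag{2}$$

where $\varphi_G$ is taken at $F(x)$.

Say that $F$ has *scale* $\beta\ge1$ if $\varphi_F(1/\beta)\le1$. In that case $\varphi_F(t/\beta)\le t$ for $0\le t\le1$. By (2), scales therefore multiply under composition. A tokenwise affine map whose linear part has norm at most $B$ has scale $B$.

### A.2 Step 1: The Building Blocks

**Lemma 8.** *The perceptron has scale $2B^3$ and the layer norm has scale $4B^2$. Attention has scale $36\theta B^3$ at tokens of norm at most $2B\sqrt d$. Hence every branch has scale $b$ along an admissible forward pass.*

*Proof.* **Perceptron.** The $s$-th derivative of $u\mapsto(\sigma(u_i))_i$ sends $e_i^{\otimes s}$ to $\sigma^{(s)}(u_i)e_i$ and every other basis tensor to zero. Its operator norm is at most $s!B^s$ in any dimension. This map thus has scale $2B$, and the two matrices contribute $B^2$.

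The other two cases use the following observation. Let $\Psi$ and $q$ have nonnegative coefficients, with $q(0)=0$, and let $r>0$. Then every coefficient of positive degree in

$$(r\sqrt d+t)\,\Psi\big(q(t)/\sqrt d\big)\tag{3}$$

is largest at $d=1$, because it contains only nonpositive powers of $\sqrt d$.

**Layer norm.** Put $\varrho=(1+|u|^2/d)^{1/2}$, so that $\varrho\ge1$ and $|u|/\varrho\le\sqrt d$. We have

$$\mathsf n(u+v)=\frac{u+v}{\varrho}\Big(1+\frac{2\langle u,v\rangle+|v|^2}{d\varrho^2}\Big)^{-1/2}.$$

The polynomial $|v|^2$ has $\|\cdot\|_*$-norm $\sqrt d$. By Lemma 7, the series is majorized by (3) with $r=1$, $q=2t+t^2$ and $\Psi(a)=(1-a)^{-1/2}$. Consequently,

$$\varphi_{\mathsf n}(1/4)\le\tfrac54\big(\tfrac7{16}\big)^{-1/2}-1<1.$$

So $\mathsf n$ has scale $4$.

**Attention.** Fix a head and a position $m$, and let $p_j$ be the attention weights at $x$. At $x+v$, the weighted average of the tokens is

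$$\frac{\sum_jp_je^{a_j(v)}(x_j+v_j)}{1+\sum_jp_j(e^{a_j(v)}-1)},\qquad a_j(v)=\frac{\langle v_m,A_{mj}x_j\rangle+\langle x_m,A_{mj}v_j\rangle+\langle v_m,A_{mj}v_j\rangle}d.$$

Put $r=2B$ and $q=\theta(2rt+t^2)$. The tokens have norm at most $r\sqrt d$, and $A_{mj}$ has Frobenius norm at most $\theta\sqrt d$. Hence $\widehat a_j\preceq q/\sqrt d$. Since $\sum_jp_j=1$, Lemma 7 majorizes the quotient by (3) with $\Psi(a)=e^a/(2-e^a)$.

Take $t=1/(36\theta B^2)$. Then $t\le r/4$, so $q(t)\le1/(8B)$. By convexity, $\Psi(a)\le1+3a$ on $[0,1/8]$. The terms of positive degree therefore sum to at most

$$t+3q(t)(r+t)\le\tfrac1{36}+\tfrac{15}{16}<1.$$

Each head has scale $36\theta B^2$. Summing against the matrices $V_h$ contributes a factor $B$. ∎

### A.3 Step 2: Combining the Layers

*Proof of Theorem 1.* Let $\Delta_\ell(v)$ be the Taylor series of $F_\ell\circ\dots\circ F_1(x+v)-x^\ell$, and write $\varphi_\ell=\varphi_{\Delta_\ell}$. Let $R_\ell$ be the part of degree at least two of the Taylor series of $F_\ell$ at $x^{\ell-1}$. The skip connection is linear, so Lemma 8 gives

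$$\varphi_{R_\ell}(u)\le\alpha_\ell b^2u^2\qquad(0\le u\le1/b).\tag{4}$$

Unrolling $\Delta_\ell=J_{\ell-1,\ell}\Delta_{\ell-1}+R_\ell\circ\Delta_{\ell-1}$ yields

$$\Delta_\ell=J_{0,\ell}v+\sum_{i=1}^\ell J_{i,\ell}\,R_i\circ\Delta_{i-1}.$$

By (2),

$$\varphi_\ell(t)\preceq K\Lambda_\ell\Big(t+\sum_{i=1}^\ell\Lambda_i^{-1}\varphi_{R_i}\big(\varphi_{i-1}(t)\big)\Big).\tag{5}$$

We claim that $\varphi_\ell(1/\Gamma)\le2K\Lambda_\ell/\Gamma$. This holds for $\ell=0$. Suppose it holds for all smaller indices. Since $2K\Lambda_{i-1}/\Gamma\le1/b$, we may apply (4). At $t=1/\Gamma$, the sum over $i$ in (5) is then at most

$$\frac{4K^2b^2}{\Gamma^2}\sum_{i=1}^\ell\alpha_i\frac{\Lambda_{i-1}^2}{\Lambda_i}\le\frac1\Gamma,$$

which proves the claim.

That sum has nonnegative coefficients and no linear term. Its coefficient of $t^s$ is therefore at most $\Gamma^{s-1}$ for $s\ge2$. So (5) gives $[\Delta_L]_s\le K\Lambda_L\Gamma^{s-1}$ for all $s\ge1$. The readout does not increase this norm, and $K\Lambda_L\le\Gamma$. ∎

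*Proof of Corollary 2.* The norm $[\cdot]_1$ is submultiplicative, and $[J_{\ell-1,\ell}]_1\le\|S\|+\alpha_\ell b\le2b$.

For (a), take $K=1$ and $\Lambda_\ell=\lambda^\ell$. For (b), take $K=1$ and $\Lambda_\ell=\prod_{i\le\ell}(1+\alpha_ib)$. Then $\alpha_\ell\Lambda_{\ell-1}^2/\Lambda_\ell\le\Lambda_\ell-\Lambda_{\ell-1}$, and the sum telescopes. For (c), take $\Lambda_\ell=1$. ∎

### A.4 Step 3: Sharpness

*Proof of Theorem 3.* **(i)** Every block maps $\mathcal K$ into itself, and every point of $\mathcal K$ is admissible. The supremum of $[\cdot]_1$ over $\mathcal K$ and over compositions of $q$ blocks is submultiplicative in $q$. It is comparable to $C_1(q)$, with constants depending only on $M$ and $d$. Fekete's lemma gives the limit $\gamma$.

Fix $\gamma'>\max\{\gamma,0\}$. Any run of consecutive layers consists of whole blocks and at most six further layers. Theorem 1 therefore applies with $\Lambda_\ell=e^{\gamma'\ell/4}$ and with $K$ independent of $q$. This gives $\Gamma=O(e^{\gamma'q})$, and hence the upper bound.

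For the lower bound we may assume $\gamma>0$. Let $f$ be an output coordinate of a composition of $q$ blocks, so that $|f|\le2B\sqrt d$. Let $x\in\mathcal K$ and $0<r\le1$. On $x+r(\mathcal K-x)\subset\mathcal K$, the Taylor polynomial of $f$ at $x$ of degree $s-1$ is bounded by $C(1+r^sC_s(q))$. Rescale this set to $\mathcal K$ and use the equivalence of norms on polynomials of degree less than $s$. We obtain

$$r\,C_1(q)\le C'\big(1+r^sC_s(q)\big),$$

with $C'$ independent of $q$ and $r$. For large $q$, choose $r=2C'/C_1(q)$. Then $C_s(q)\ge(C_1(q)/2C')^s$.

**(ii)** Reading out one coordinate gives the function $g_L$, where $g_0(u)=u$ and $g_\ell=\tanh(\lambda g_{\ell-1})$. The functions $\tilde g_\ell(t)=-ig_\ell(it)$ satisfy $\tilde g_\ell=\tan(\lambda\tilde g_{\ell-1})$. They have nonnegative Taylor coefficients and linear term $\lambda^\ell t$. Hence $\tilde g_L(t)\succeq\tan(\lambda^Lt)$. For odd $s$, the coefficient of $t^s$ in $\tan t$ is

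$$2(2/\pi)^{s+1}\sum_{j\ge0}(2j+1)^{-s-1}\ge(2/\pi)^s.$$

This proves the bound at $u=0$.

For attention, use one head with $A=\theta e_2e_1^\top$ and $V=e_2e_1^\top$. Take $S=e_1e_1^\top$ and $\alpha=1$. The layer maps

$$\big((1,u),(-1,0)\big)\longmapsto\big((1,\tanh(\theta u/2)),(-1,0)\big),$$

which is the same recursion with $\lambda=\theta/2$. ∎

## Appendix B. Proof of Theorem 4

### B.1 Step 0: Notation and Standard Tools

We use two published results.

**Poincaré inequality [BL76].** A $\kappa$-strongly log-concave law satisfies $\operatorname{Var}g\le\kappa^{-1}\mathbb E|\nabla g|^2$. In particular, its covariance is at most $\kappa^{-1}I$.

**Hörmander's estimate [Hör65].** Let $\Phi$ be a smooth real function on $\mathbb C^n$ with $(\partial_j\bar\partial_l\Phi)\succeq cI$, where $c>0$. Let $\omega$ be a $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-\Phi})$. Then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\Phi}\le c^{-1}\int|\omega|^2e^{-\Phi}$.

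Let $X\sim\mu$. Let $\zeta_t$ be an independent complex Gaussian vector with density $(\pi t)^{-n}e^{-|\zeta|^2/t}$. For a function $H(x,z)$ that is entire in $z$, define

$$\|H\|_t^2=\mathbb E|H(X,X+\zeta_t)|^2=\sum_{\nu\in\mathbb N^n}\frac{t^{|\nu|}}{\nu!}\,\mathbb E|\partial_z^\nu H(X,X)|^2.\tag{6}$$

The equality follows from the orthogonality of monomials. This norm is nondecreasing in $t$, and it dominates $\|H(X,X)\|_{L^2}$. We use the same notation when $H$ depends only on $z$.

### B.2 Step 1: Approximation by Entire Functions

As in the classical construction of almost holomorphic extensions, we start from the field of Taylor polynomials

$$F(x,z)=\sum_{|\nu|<s}\partial^\nu f(x)\frac{(z-x)^\nu}{\nu!}.$$

Write $a_s=\||D^sf|\|_{L^2(\mu)}$.

**Lemma 9.** *For every $t>0$ there is an entire function $H(z)$ with*

$$\|H-F\|_t^2\le\frac{t^s}{(s-1)!}\,a_s^2.$$

*Proof.* Put $Z=X+\zeta_t$. When $F$ is differentiated in $x$, all but the top terms cancel:

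$$\partial_{x_j}F=\sum_{|\nu|=s-1}\partial_j\partial^\nu f(x)\frac{(z-x)^\nu}{\nu!}.$$

Thus (6) gives $\mathbb E|\nabla_xF(X,Z)|^2=t^{s-1}a_s^2/(s-1)!$.

Given $Z=z$, the law of $X$ is proportional to $e^{-|\operatorname{Re}z-x|^2/t}\mu(dx)$. It is $(2/t)$-strongly log-concave. Let $g(z)$ and $v(z)$ be the mean and variance of $F(X,z)$ under this law. The Poincaré inequality yields

$$\mathbb E\,v(Z)\le\frac{t^s}{2(s-1)!}\,a_s^2.\tag{7}$$

The function $g$ is smooth. Since $F$ is holomorphic in $z$, only the conditional density contributes to $\bar\partial g$. This gives

$$\bar\partial_jg(z)=t^{-1}\operatorname{Cov}\big(F(X,z),X_j\mid Z=z\big).$$

The conditional covariance of $X$ is at most $(t/2)I$. By Cauchy–Schwarz, applied to real and imaginary parts,

$$|\bar\partial g|^2\le v/(2t).$$

The density of $Z$ is $e^{-\Phi}$ with $\Phi(z)=\Phi_0(\operatorname{Re}z)+|\operatorname{Im}z|^2/t$. The function $\Phi_0$ is smooth, and it is convex because convolution preserves log-concavity. Hence $(\partial_j\bar\partial_l\Phi)\succeq I/(2t)$.

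Hörmander's estimate now gives $u$ with $\bar\partial u=\bar\partial g$ and $\mathbb E|u(Z)|^2\le\mathbb E\,v(Z)$. The function $H=g-u$ is entire after modification on a null set. Since $g-F$ has conditional mean zero given $Z$,

$$\|H-F\|_t^2=\mathbb E|u(Z)|^2+\mathbb E\,v(Z)\le2\,\mathbb E\,v(Z).$$

Apply (7). ∎

### B.3 Step 2: Decay Along the Heat Flow

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, independent of $X$. Let $\gamma_t$ be the density of $\sqrt t\,\xi$. In this subsection, $q$ is a real polynomial with $\|q\|_{L^2(\mu)}=1$ that is orthogonal to all polynomials of degree less than $k$.

**Lemma 10.** *Put $u_t(w)=\mathbb E[q(X)\mid X+\sqrt t\,\xi=w]$ and $\psi(t)=\mathbb E\,u_t(X+\sqrt t\,\xi)^2$. Then $\psi(t)\le(1+t)^{-k}$ for all $t>0$.*

*Proof.* Translate so that $\mathbb EX=0$, and write $\rho_t=\mu*\gamma_t=e^{-U_t}$. The conditional law of $X$ is $(1+1/t)$-strongly log-concave. Therefore

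$$\nabla^2U_t=\frac It-\frac{\operatorname{Cov}(X\mid w)}{t^2}\succeq\frac I{1+t}.\tag{8}$$

The conditional mean is Lipschitz in $w$, so all conditional moments grow at most polynomially in $w$. The same is then true of all space and time derivatives of $u_t$ and $U_t$. The density $\rho_t$ has Gaussian decay. These bounds are locally uniform in $t>0$, and they justify the differentiations and integrations by parts below.

**Convexity.** Both $\rho_t$ and $u_t\rho_t$ solve $\partial_t=\frac12\Delta$. With $\mathcal A=\frac12\Delta-\nabla U_t\cdot\nabla$, it follows that

$$(\partial_t-\mathcal A)u_t=0,\qquad(\partial_t-\mathcal A)\nabla u_t=-\nabla^2U_t\,\nabla u_t.$$

For any function $h_t$ with the growth properties above, integration by parts gives

$$\frac d{dt}\int h_t^2\rho_t=-\int|\nabla h_t|^2\rho_t+2\int h_t\,(\partial_t-\mathcal A)h_t\,\rho_t.$$

Apply this to $u_t$ and to each of its first partial derivatives. Writing $I_t=\int\langle\nabla^2U_t\nabla u_t,\nabla u_t\rangle\rho_t$, we get

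$$\psi'=-\int|\nabla u_t|^2\rho_t,\qquad\psi''=\int|D^2u_t|^2\rho_t+2I_t.$$

Let $\mathcal L=\Delta-\nabla U_t\cdot\nabla$. Bochner's identity reads

$$\int(\mathcal Lu_t)^2\rho_t=\int|D^2u_t|^2\rho_t+I_t.$$

Also $\psi'=\int u_t\,\mathcal Lu_t\,\rho_t$, so $(\psi')^2\le\psi\int(\mathcal Lu_t)^2\rho_t$. Gaussian convolution is injective, so $\psi>0$. Using (8) for the remaining copy of $I_t$, we find

$$\psi''\ge\frac{(\psi')^2}{\psi}-\frac{\psi'}{1+t}.$$

Equivalently, $(1+t)\psi'/\psi$ is nondecreasing. Thus $\log\psi$ is a convex function of $\log(1+t)$.

**Large times.** Jensen's inequality gives $\rho_t\ge e^{-\mathbb E|X|^2/(2t)}\gamma_t$. If $X'$ is an independent copy of $X$, then

$$\psi(t)\le e^{\mathbb E|X|^2/(2t)}\int\frac{((q\mu)*\gamma_t)^2}{\gamma_t}=e^{\mathbb E|X|^2/(2t)}\,\mathbb E\big[q(X)q(X')e^{\langle X,X'\rangle/t}\big].$$

In the Taylor expansion of the last exponential, the terms of degree less than $k$ contribute zero by orthogonality. For $t\ge2$, the remainder is at most

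$$t^{-k}|\langle X,X'\rangle|^ke^{(|X|^2+|X'|^2)/4}.$$

This is integrable against $|q(X)q(X')|$, because $\mu$ has density at most $e^{C+C|x|-|x|^2/2}$ for some $C$. Hence $\psi(t)=O(t^{-k})$.

**Conclusion.** The function $\log\psi(t)+k\log(1+t)$ is convex in $\log(1+t)$ and bounded above at infinity. It is therefore nonincreasing. Since $\psi\le1$, its limit at $t=0$ is at most $0$. ∎

The constant in the large-time bound depends on the dimension. Convexity removes it from the conclusion.

**Lemma 11.** *If $H$ is entire and $\|H\|_t<\infty$, then $|\mathbb E\,q(X)H(X)|\le(1+t)^{-k/2}\|H\|_t$.*

*Proof.* We invert the Segal–Bargmann transform. By (6), the sum $\sum_\nu t^{|\nu|}|\partial^\nu H(x)|^2/\nu!$ is finite for $\mu$-almost every $x$. For such $x$, the Hermite series

$$\phi_x(w)=\sum_\nu\partial^\nu H(x)\,\frac{t^{|\nu|/2}}{\nu!}\,\mathrm{He}_\nu\Big(\frac{w-x}{\sqrt t}\Big)$$

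converges in $L^2(N(x,tI))$, and its squared norm is that sum.

For any $x'$, the density of $N(x',tI)$ relative to $N(x,tI)$ is square integrable. We may therefore integrate term by term:

$$(\phi_x*\gamma_t)(x')=\sum_\nu\partial^\nu H(x)\frac{(x'-x)^\nu}{\nu!}=H(x').$$

By uniqueness for the Laplace transform, all the $\phi_x$ agree almost everywhere with one function $\phi$. Thus $\mathbb E|\phi(X+\sqrt t\,\xi)|^2=\|H\|_t^2$, and

$$\mathbb E\,q(X)H(X)=\mathbb E\,q(X)\phi(X+\sqrt t\,\xi)=\mathbb E\,(u_t\phi)(X+\sqrt t\,\xi).$$

Apply Cauchy–Schwarz and Lemma 10. ∎

### B.4 Step 3: Combining Steps 1 and 2

The measure $\mu$ has Gaussian tails, so polynomials are dense in $L^2(\mu)$. Hence $E_k(f)$ is the supremum of $\mathbb E\,q(X)f(X)$ over the polynomials $q$ of Section B.3.

Put $t_j=2^js/k$ for $j\ge0$, and let $H_j$ be given by Lemma 9 at $t=t_j$. Since $s^s/(s-1)!\le se^s\le4^s$,

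$$\|H_j-F\|_{t_j}\le2^{js/2}\eta,\qquad\text{where }\eta=(2/\sqrt k)^sa_s.$$

We have $F(x,x)=f(x)$, and the norms (6) are monotone in $t$. It follows that

$$\|f-H_0\|_{L^2(\mu)}\le\eta,\qquad\|H_j-H_{j+1}\|_{t_j}\le2\cdot2^{(j+1)s/2}\eta.$$

Since $k\ge2s$, Bernoulli's inequality gives $(1+t_j)^{-k/2}\le(1+2^{j-1})^{-s}$. Also $\|H_j\|_{t_j}=O(2^{js/2})$, because $F$ has degree less than $s$ in $z$. Lemma 11 therefore shows that $\mathbb E\,q(X)H_j(X)\to0$.

Now telescope, and apply Lemma 11 to each difference $H_j-H_{j+1}$:

$$|\mathbb E\,q(X)f(X)|\le\eta\Big(1+2\sum_{j\ge0}r_j^s\Big),\qquad r_j=\frac{2^{(j+1)/2}}{1+2^{j-1}}.$$

The arithmetic–geometric mean inequality gives $r_j\le1$. Hence $\sum_jr_j^s\le\sum_j2^{(3-j)/2}<10$, and $E_k(f)\le21\eta$. ∎

## Appendix C. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $s=\lceil\log_2(21/\varepsilon)\rceil$ and $k=k(\varepsilon)$. Then $k\ge2s$ and $\sqrt k\ge4\Gamma s$. All derivatives of $\mathcal T$ of positive order are bounded, so Theorem 4 applies. Together with (1), it gives

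$$E_k(\mathcal T)\le21\Big(\frac2{\sqrt k}\Big)^ss!\,\Gamma^s\le21\Big(\frac{2s\Gamma}{\sqrt k}\Big)^s\le21\cdot2^{-s}\le\varepsilon.$$

For the converse, membership in $\mathcal{TC}_\Gamma$ is Corollary 2(a). The network is the function $g_L$ of one coordinate. Let $c_k$ be its orthonormal Hermite coefficients, so that $|c_k|\le E_k$.

Suppose that $E_k<\exp(-2\sqrt k/\lambda^L)$ for all large $k$. Choose $a$ with $\frac\pi2\lambda^{-L}<a<2\lambda^{-L}$. Since $k^{s/2}\le s!\,a^{-s}e^{a\sqrt k}$,

$$\|g_L^{(s)}\|_{L^2(\gamma_1)}^2\le\sum_kk^sc_k^2\le C\,(s!\,a^{-s})^2,$$

with $C$ independent of $s$. The Sobolev inequality on $[-1,1]$ then gives $|g_L^{(s)}(0)|\le C'(s+1)!\,a^{-s}$. For large odd $s$, this contradicts Theorem 3(ii). ∎

*Proof of Theorem 6.* Let $\chi=(\chi_1,\dots,\chi_D)$ be an $L^2(\mu)$-orthonormal basis of the polynomials of degree less than $k$. Here $D\le(2n)^k$. The basis is used only in the analysis, since least squares does not depend on the choice of basis.

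For a log-concave measure and a polynomial $p$ of degree at most $k$, we have $\|p\|_{L^4}\le C_0^k\|p\|_{L^2}$ with an absolute constant $C_0\ge1$ [CW01]. Hence

$$\mathbb E|\chi(X)|^4\le Q,\qquad\text{where }Q=D^2C_0^{4k}.$$

Define

$$\widehat\Sigma=\frac1N\sum_i\chi(X_i)\chi(X_i)^\top,\qquad\hat v=\frac1N\sum_iY_i\chi(X_i),\qquad v=\mathbb E\,Y\chi(X).$$

Bessel's inequality gives $|v|\le y$. By Assumption 2, the empirical mean of any square-integrable function $g$ has variance at most $2\tau\,\mathbb Eg^2/N$. Summing over entries,

$$\mathbb E\|\widehat\Sigma-I\|^2\le\frac{2\tau Q}N,\qquad\mathbb E|\hat v-v|^2\le\frac{2\tau y^2Q}N.$$

For a suitable absolute constant $C$, the hypothesis on $N$ implies $N\ge64\tau y^2Q/(\varepsilon^2\delta)$. By Markov's inequality, with probability at least $1-\delta$ we have both $\|\widehat\Sigma-I\|\le\varepsilon/(4y)$ and $|\hat v-v|\le\varepsilon/4$. On this event,

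$$|\widehat\Sigma^{-1}\hat v-v|\le\|\widehat\Sigma^{-1}\|\big(|\hat v-v|+\|I-\widehat\Sigma\|\,|v|\big)\le\varepsilon.$$

Thus $\hat p$ is within $\varepsilon$ in $L^2(\mu)$ of $p^*=\langle v,\chi\rangle$, which minimizes $\mathcal R$ among polynomials of degree less than $k$. By Theorem 5, $\mathcal R(p^*)^{1/2}\le\mathcal R(\mathcal T)^{1/2}+\varepsilon$ for every $\mathcal T\in\mathcal{TC}_\Gamma$. The triangle inequality gives the risk bound.

Finally, computing $\hat p$ is a linear least-squares problem in $D\le N$ monomial coefficients. ∎
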